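# Electromagnetic scattering on large objects: outer spectrum of the integral operator and convergence of the Born series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalues of the domain integral operator decide whether the Born series converges, and they are the ones removed by deflating preconditioners. We locate them at large wavenumbers $k$, for nonmagnetic objects in the TE, TM, and three-dimensional Maxwell cases. For a smooth convex homogeneous object of diameter $L$ and unit contrast, the operator norm is of order $k$, but the spectral radius is at most $(1+o(1))kL/(2\log k)$. Outside a set of wavenumbers of density zero this bound is attained, and the rescaled spectrum approaches every point of a circle. Along these wavenumbers the Born series starts to diverge at a phase shift asymptotic to $\log k$. The upper bound extends to piecewise smooth complex contrasts, with corners allowed in two dimensions. For smooth positive contrasts on smooth, possibly nonconvex objects, the order $k/\log k$ is attained outside a set of arbitrarily small density. In the convex homogeneous case we also show that rank-one perturbations of polynomially small relative size can multiply the spectral radius by any prescribed factor or more.

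**Key words.** Domain integral equation, Lippmann–Schwinger operator, high frequency, spectral radius, Born series, deflation, subharmonic functions

**AMS subject classifications.** 78A45, 45C05, 47A10, 35P25, 65F08

## 1. Introduction

The domain integral equation reduces scattering on a penetrable object to a problem $(I-T_k)u=u^{\rm in}$ posed on the object itself. Since $T_k$ is a convolution composed with a multiplication, the equation is usually solved iteratively, and much depends on the spectrum of this non-normal operator. Its essential spectrum is well understood [3, 5, 20] and does not depend on the wavenumber $k$. The discrete eigenvalues spread out as $k$ grows. For objects of general shape, the standard information about them consists of wedge-shaped enclosures [3, 10] and the norm bound $\|T_k\|=O(k)$.

The outermost eigenvalues matter for two reasons. The first is preconditioning. Sifuentes [16] in the TM case, and Zouros and Budko [20] in the TE case, accelerate GMRES by deflating them. The computations of [20] suggest that they lie roughly on a shifted circle and that they are insensitive to perturbations. The second reason is that the Born series converges in norm exactly when the spectral radius is less than one. Norm estimates guarantee this only for a bounded phase shift across the object [13], and modified series have been designed to go further [9, 10, 14].

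In this paper we determine the outer part of the spectrum at high frequency. For a smooth convex homogeneous object of unit contrast and diameter $L$, we prove that the spectral radius satisfies

$$
\operatorname{spr}T_k=(1+o(1))\,\frac{kL}{2\log k}.
\tag{1.1}
$$

The upper bound holds for all large $k$, and the lower bound holds outside a set of $k$ of density zero. In the same sense, the outer boundary of the spectrum is a circle tangent to the real axis at the origin. No symmetry is assumed, and no nondegeneracy of the curvature or of the billiard orbits. The constant is the same in two and three dimensions and for both polarizations.

The upper bound is a special case of an enclosure for piecewise smooth complex contrasts (Theorem 3.4). The circle law also holds for smooth objects with smooth positive contrast whenever all diameters maximize the line integral of the contrast. Without the condition on diameters we still obtain the order $k/\log k$, outside a set of arbitrarily small density (Theorem 5.1). For smooth convex homogeneous objects we deduce the threshold of the Born series (Corollary 6.1) and show that the spectral radius is unstable at high frequency (Theorem 6.2).

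The mechanism is visible for a slab of thickness $L$. A contrast $2\zeta/k$ changes the wavenumber by about $\zeta$. A wave is amplified by $e^{-L\operatorname{Im}\zeta}$ on each crossing and is reflected with a coefficient of order $\zeta/k$. A self-sustained field therefore needs $-\operatorname{Im}\zeta\approx(\log k)/L$. This explicitly solvable operator has been studied in [1, 2]. Logarithmic resonance-free regions have the same origin [21]. In higher dimensions they were obtained by Galkowski [6] for delta potentials on strictly convex boundaries, with sharpness for the disc. Gannot and Wunsch [7] obtained them for conormal potentials, with sharpness on the line. These are the closest earlier results known to us. They concern other operators, and the examples showing sharpness reduce to ordinary differential equations.

Our upper bound uses logarithmic weights, as in [12], and a bilinear estimate for reflection that needs no analysis of glancing rays. The main difficulty is the existence of eigenvalues, because approximate eigenfunctions of $T_k$ need not lie near true ones. We begin at negative imaginary wavenumbers, where $T_k$ is similar to an almost normal operator. Subharmonicity then carries this information to a logarithmic neighbourhood of the real axis. A second subharmonicity argument exchanges the imaginary part of the wavenumber for gain inside the object. The use of the imaginary axis goes back to Lax and Phillips [11], and its combination with plurisubharmonicity to Christiansen [4], who used it to count resonances.

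## 2. Domain integral equation

Let $d\in\{2,3\}$, and let $D\subset\mathbb R^d$ be a bounded open set with diameter $L$ and closed convex hull $K$. The contrast $\chi=\varepsilon/\varepsilon_{\rm b}-1$ vanishes outside $D$. We always assume that it is *piecewise smooth*, meaning a finite sum

$$
\chi=\sum_j\chi_j1_{D_j},\qquad \chi_j\in C_c^\infty(\mathbb R^d;\mathbb C).
$$

Here each $D_j\subset D$ is open with $C^\infty$ boundary. For $d=2$ we also allow Lipschitz boundaries made of finitely many closed $C^\infty$ arcs.

The outgoing Green's function is $g_k(x)=\frac i4H_0^{(1)}(k|x|)$ for $d=2$, and $g_k(x)=e^{ik|x|}/(4\pi|x|)$ for $d=3$. Put

$$
G_kf=(k^2+\kappa\nabla\operatorname{div})(g_k*f),\qquad T_ku=G_k(\chi u)\big|_D .
$$

For $\kappa=0$ the fields are scalar, which gives the TM and acoustic cases. For $\kappa=1$ they take values in $\mathbb C^d$, which gives the TE case for $d=2$ and Maxwell's equations for $d=3$. All results below hold in these four cases.

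The operator $T_k$ is bounded on $L^2(D)$ and holomorphic in $|\arg k|<\pi$. Let $\Pi$ be the orthogonal projection onto gradient fields. Then $T_k+\kappa1_D\Pi\chi$ has a weakly singular kernel and is compact. Hence $\lambda-T_k$ is Fredholm of index zero for $|\lambda|>\|\chi\|_\infty$, and the spectrum in that region consists of eigenvalues. We study the rescaled spectrum

$$
\Sigma_k=\frac{2\log k}{k}\operatorname{spec}T_k .
$$

For a bounded real function $f$ on $\mathbb R^d$, with upper semicontinuous envelope $f^*$, define

$$
X(f)=\sup_{\text{lines }\Gamma}\ \int_{\Gamma\cap K}\max(f^*,0).
$$

It will be essential to vary the wavenumber and the spectral parameter together. For large real $k_0$ and complex $w,s$, set

$$
h=\frac1{k_0},\qquad \Lambda=\log k_0,\qquad k=k_0+\Lambda w,\qquad
B_{k_0}(w,s)=I-\frac{2\Lambda s}{k}T_k .
\tag{2.1}
$$

We call $(w,s)$ *singular* if $B_{k_0}(w,s)$ is not invertible. This operator describes a medium with local wavenumber close to $k_0+\Lambda(w+s\chi)$. The largest gain along a chord, in units of $\Lambda$, is the Lipschitz function

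$$
\Phi(w,s)=X\big(-\operatorname{Im}(w+s\chi)\big).
$$

The upper density of $E\subset(0,\infty)$ is $\limsup_{R\to\infty}|E\cap(0,R)|/R$. A set has density one if its complement has upper density zero. If $f\ge0$ is measurable and $\{f>\epsilon\}$ has density zero for every $\epsilon>0$, a diagonal argument shows that $f\to0$ along a set of density one.

## 3. Reflection, gain, and spectral enclosure

Let $P=-ih\nabla$. The *frequency support* of $v$ is $h\operatorname{supp}\hat v$. We write $\|\cdot\|$ for the $L^2$ norm and put

$$
\|v\|_*=\|v\|+h^{-1}\|p(P)v\|,\qquad p(\xi)=\frac{|\xi|^2-1}{|\xi|^2+1}.
$$

This norm is translation invariant and does not increase under sharp frequency cutoffs. For $a\in C_c^\infty$, Schur's test gives

$$
\|[a(P),f]\|\le C_ah\|\nabla f\|_\infty .
\tag{3.1}
$$

**Lemma 3.1.** *There are $c_1,C>0$, depending only on $d$, with the following property. Let $S$ be a smooth Lipschitz graph over a hyperplane, and let its unit normal satisfy $\nu\cdot\omega\ge\sigma>0$ for a unit vector $\omega$. If $v$ has frequency support in $B(\omega,c_1\sigma)$, then $\|v\|_{L^2(S)}\le C\sigma^{-1/2}\|v\|_*$.*

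*Proof.* The number $M=\sup_y\|v\|_{L^2(S+y)}$ is finite because $v$ is band-limited. Green's formula on one side of $S+y$ gives

$$
\Big|\operatorname{Re}\int_{S+y}\bar v\,(\nu\cdot P)v\Big|\le h^{-1}\|v\|\,\|(|P|^2-1)v\|\le C\|v\|_*^2 .
$$

The function $(P-\omega)v$ is the convolution of $v$ with a kernel of $L^1$ norm at most $Cc_1\sigma$. Therefore $\sigma M^2\le C\|v\|_*^2+Cc_1\sigma M^2$. Take $c_1$ small. ∎

Let $\phi\in C_c^\infty(B(0,1))$ be real, even, and equal to one on some ball $B(0,c_0)$. For small $\theta>0$, split the contrast as

$$
\chi^\flat=\phi(P/\theta)\chi,\qquad \chi^\sharp=\chi-\chi^\flat .
$$

Both parts are uniformly bounded, and $\|P\chi^\flat\|_\infty\le C\theta$. The first part shifts frequencies by at most $\theta$. The second accounts for reflection, and its effect is of order $h$.

**Lemma 3.2.** *There is $N=N(d)\geq1$ such that, for $0<h\le1$ and all sufficiently small $\theta$,*

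$$
|\langle\chi^\sharp v_1,v_2\rangle|\le Ch\theta^{-N}\|v_1\|_*\|v_2\|_* ,
$$

*where $C$ depends only on $\chi$ and $\phi$.*

*Proof.* We may take $\chi=\chi_11_{D_1}$ and $v_1,v_2$ scalar with $\|v_j\|_*\le1$. The part of $v_j$ with frequencies $\big||\xi|-1\big|\ge\theta^3$ has $L^2$ norm $O(h\theta^{-3})$, which is acceptable. The rest splits into $O(\theta^{-3d})$ pieces, each with frequency support in a ball $B(\omega,2\theta^3)$ with $|\omega|=1$. So assume that $v_j$ is one such piece, with centre $\omega_j$.

Write $\omega_1-\omega_2=\sigma e$, with $\sigma\ge0$ and $|e|=1$. The product $f=v_1\bar v_2$ has frequency support in $B(\sigma e,4\theta^3)$. Thus $\int\chi^\sharp f=0$ unless $\sigma\ge c_0\theta/2$, which we now assume. Note that

$$
\omega_1\cdot e=-\omega_2\cdot e=\sigma/2 .
\tag{3.2}
$$

Cutting off the symbol $(1-\phi(\xi/\theta))/(ie\cdot\xi)$ smoothly to $B(\sigma e,8\theta^3)$, we obtain

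$$
(1-\phi(P/\theta))f=h\,\partial_e(m*f),\qquad \|m\|_{L^1}\le C/\theta .
$$

Consequently,

$$
\int\chi^\sharp f=-h\int_{D_1}(\partial_e\chi_1)(m*f)+h\int_{\partial D_1}\chi_1\,(e\cdot\nu)\,(m*f).
$$

The first term is $O(h/\theta)$. By translation invariance, it remains to bound $\int_{\partial D_1}\chi_1(e\cdot\nu)f$ by a fixed power of $1/\theta$. Use a smooth partition of unity on the boundary, or on each arc, with supports of diameter at most $\theta^2$. This gives $O(\theta^{-2(d-1)})$ integrals $\int bf\,dS$, where the derivatives of $b$ of order $j$ are $O(\theta^{-2j})$. There are two cases.

Suppose that $\nu$ or $-\nu$ is within $\sigma/16$ of $e$ somewhere on $\operatorname{supp}b$. Since $\theta^2\ll\sigma$, this piece of the boundary extends to an entire graph over $e^\perp$ whose normal is everywhere within $\sigma/4$ of $e$. By (3.2), Lemma 3.1 applies to both $v_1$ and $v_2$, with opposite orientations and with $\sigma/4$ in place of $\sigma$. The integral is $O(1/\theta)$.

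Otherwise the tangential component of $e$ has length at least $c\sigma$ on $\operatorname{supp}b$. The tangential component of every $\xi\in B(\sigma e,4\theta^3)$ then has length at least $c\theta^2$. Integrating by parts $d-1$ times gives

$$
\Big|\int b\,e^{ix\cdot\xi/h}\,dS\Big|\le Ch^{d-1}\theta^{-N'}
$$

with $N'=N'(d)$. For $d=2$, the terms from the endpoints of an arc obey the same bound. By the Cauchy–Schwarz inequality,

$$
\|\hat v_j\|_{L^1}^2\le C\int_{|h\xi|\le2}\big(1+h^{-1}|p(h\xi)|\big)^{-2}d\xi\le Ch^{1-d}.
$$

Hence $\|\hat f\|_{L^1}\le Ch^{1-d}$, and the integral is $O(\theta^{-N'})$. ∎

We can now show that a self-sustained field needs an amplification of nearly $1/h$ along some chord.

**Proposition 3.3.** *A compact subset of $\{\Phi<1\}$ contains no singular point when $k_0$ is sufficiently large.*

*Proof.* Otherwise there is a sequence $k_0\to\infty$ with singular points $(w,s)\to(w_0,s_0)$, where $\Phi(w_0,s_0)<1$. By the Fredholm property there are $u\ne0$ with

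$$
u=\frac{2\Lambda s}{k}G_k(\chi u)
\tag{3.3}
$$

on $D$. We use (3.3) to extend $u$ to $\mathbb R^d$. All constants below are uniform along the sequence.

*Step 1: weights.* Let $\gamma=-\operatorname{Im}(w_0+s_0\chi)$ and $f=1_K\max(\gamma^*,0)$. Put $f_\sigma(x)=\sup_{|x'-x|\le\sigma}f(x')$, and let $K_\sigma$ be the closed $\sigma$-neighbourhood of $K$. The function $f$ is upper semicontinuous, and the lines meeting a closed ball form a compact set. By Fatou's lemma, the largest line integral of $f_\sigma$ tends to $\Phi(w_0,s_0)$ as $\sigma\to0$.

Let $\tilde\gamma$ be a nonnegative mollification, at radius $\sigma$, of $f_{7\sigma}+3c1_{K_{5\sigma}}$. Fix $\sigma,c,\delta\in(0,1/2)$ so small that all line integrals of $\tilde\gamma$ are at most $1-\delta$. Outside $K$ the function $\gamma$ is constant, and $f$ is at least this constant on $\partial K$. Therefore

$$
\tilde\gamma(x)\ge\sup_{|x'-x|\le\sigma}\gamma(x')+3c,\qquad x\in K_{4\sigma}.
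\tag{3.4}
$$

Choose $\phi$ so that its convolution kernel has $L^1$ norm close to one. For example, convolve $|B(0,1)|^{-1}1_{B(0,1)}*1_{B(0,1+2\epsilon)}$ with an even smooth probability density supported in $B(0,\epsilon)$, and dilate. By Plancherel's theorem the kernel has $L^1$ norm at most $(1+2\epsilon)^{d/2}$. Set $\theta=h^{\delta/(2N)}$. If $\epsilon$ is fixed small enough, then for small $h$

$$
\gamma^\flat(x):=-\operatorname{Im}(w+s\chi^\flat(x))\le\sup_{|x'-x|\le\sigma}\gamma(x')+c .
\tag{3.5}
$$

Let $\rho$ be a large multiple of a nonnegative mollification, at radius $\sigma$, of $(\operatorname{dist}(x,K)-2\sigma)_+$. It is convex, vanishes on $K_\sigma$, and has bounded derivatives of all positive orders. We can arrange that

$$
\rho(x)\ge(|w_0|+2)\big(\operatorname{dist}(x,K)+L\big),\qquad x\notin K_{4\sigma}.
\tag{3.6}
$$

Then $U=e^{-\Lambda\rho}u\in L^2(\mathbb R^d)$, and we normalize $\|U\|=1$.

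Fix a unit vector $\omega$ and define

$$
\psi(x)=\int_0^\infty\tilde\gamma(x-t\omega)\,dt,\qquad \varphi=\rho+\psi,\qquad v=e^{-\Lambda\varphi}u .
$$

We have $0\le\psi\le1-\delta$, $\omega\cdot\nabla\psi=\tilde\gamma$, and $\|v\|\le1$. Choose $0<r\le1/8$ with $4r(\|\nabla\rho\|_\infty+\|\nabla\varphi\|_\infty)\le c$, and let

$$
\mathcal C=K_\sigma\cup\Big\{x\notin K:\ \Big|\frac{x-y}{|x-y|}-\omega\Big|\le4r\ \text{ for some }y\in K\Big\}.
$$

Convexity gives $(x-y)\cdot\nabla\rho(x)\ge\rho(x)$ for $y\in K$. Hence $\omega\cdot\nabla\rho\ge\rho/(\operatorname{dist}(\cdot,K)+L)-c$ on $\mathcal C$. Together with (3.4)–(3.6), this yields

$$
\omega\cdot\nabla\varphi-\gamma^\flat\ge c\qquad\text{on }\mathcal C .
\tag{3.7}
$$

*Step 2: the radiation condition.* For $a\in C_c^\infty(B(\omega,r))$ we claim that

$$
\|a(P)v\|_{L^2(\mathbb R^d\setminus\mathcal C)}=O(h^\infty).
\tag{3.8}
$$

Cut off the kernel of $a(P)$ smoothly to $|x-x'|\le r\sigma$. The error has operator norm $O(h^\infty)$. Now insert (3.3). For $x\notin\mathcal C$ and a source point $y\in K$, we obtain an integral over $x'$ and $\xi\in\operatorname{supp}a$ with phase $\big((x-x')\cdot\xi+|x'-y|\big)/h$. Its $x'$-gradient has length at least $r/h$. By (3.6), the derivatives of order $j$ of the amplitude are $O\big(h^{-C}\Lambda^je^{-\operatorname{dist}(x,K)}\big)$, with the exponent $C$ independent of $j$. Since $\|\chi u\|_{L^1}\le C$, repeated integration by parts proves (3.8).

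*Step 3: the weighted equation.* Equation (3.3) implies

$$
(-\Delta-k^2)u=\frac{2\Lambda s}{k}(k^2+\kappa\nabla\operatorname{div})(\chi u).
$$

When $\kappa=1$, it also implies $\operatorname{div}u=-(2\Lambda s/k)\operatorname{div}(\chi u)$. Put $\mu=h\Lambda$ and $H=(|P|^2-1)/(2\mu)$. We have $hk=1+\mu w$, and conjugation by $e^{\Lambda\varphi}$ replaces $P$ by $P-i\mu\nabla\varphi$. Thus

$$
(H-i\nabla\varphi\cdot P-w)v=s(I-\kappa PP^T)(\chi v)+f_0,\qquad \|(1+|P|^2)^{-1}f_0\|\le C\mu .
\tag{3.9}
$$

When $\kappa=1$ we also have

$$
\|(1+|P|^2)^{-1/2}P\cdot v\|\le C\mu .
\tag{3.10}
$$

From (3.9), $\|p(P)v\|\le C\mu$, so $\|v\|_*\le C\Lambda$. The same calculation with $\rho$ in place of $\varphi$ gives

$$
\|p(P)U\|\le C\mu .
\tag{3.11}
$$

*Step 4: removal of the reflected wave.* Take a real $\beta\in C_c^\infty$ equal to one on $B(0,3)$, and set

$$
v_1=s(H+i)^{-1}\beta(P)(I-\kappa PP^T)(\chi^\sharp v),\qquad \tilde v=\beta(P)v-v_1 .
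$$

For $z\in L^2$ we have $\|(I-\kappa PP^T)\beta(P)(H-i)^{-1}z\|_*\le C\Lambda\|z\|$. Lemma 3.2 and duality bound $v_1$, and $\|(1-\beta(P))v\|\le C\mu$. Hence

$$
\|v_1\|+\|\tilde v-v\|\le C\eta,\qquad \eta:=h\theta^{-N}\Lambda^2=h^{1-\delta/2}\Lambda^2 .
\tag{3.12}
$$

Let $a,\tilde a\in C_c^\infty(B(\omega,r))$, with $\tilde a=1$ near $\operatorname{supp}a$. By construction,

$$
a(P)H(v-\tilde v)=s\,a(P)(I-\kappa PP^T)(\chi^\sharp v)-ia(P)v_1 .
$$

Subtracting this from $a(P)$ applied to (3.9), we obtain

$$
a(P)\big[H-i\nabla\varphi\cdot P-w-s(I-\kappa PP^T)\chi^\flat\big]\tilde v=O_{L^2}(\eta).
\tag{3.13}
$$

Write $v_a=a(P)\tilde v$. For $\kappa=1$ we expand

$$
P^T(\chi^\flat\tilde v)=\chi^\flat P\cdot\tilde v+(P\chi^\flat)\cdot\tilde v .
$$

The first term is $O(\eta)$, by (3.10), (3.12), and the bounded frequency support of $v_1$. Multiplication by $\chi^\flat$ or $P\chi^\flat$ shifts frequencies by at most $\theta$. So the second term contributes $O(\theta\|v_{\tilde a}\|)$ to (3.13). For the same reason, (3.1) gives $\|[a(P),\chi^\flat]\tilde v\|\le C\theta\|v_{\tilde a}\|$. The commutator with $\nabla\varphi$ contributes $O(h)$. Thus, for both values of $\kappa$,

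$$
\|(H-i\nabla\varphi\cdot P-w-s\chi^\flat)v_a\|\le C\big(\eta+\theta\|v_{\tilde a}\|\big).
\tag{3.14}
$$

*Step 5: the energy estimate.* The operator $H$ is self-adjoint, and $\|(P-\omega)v_a\|\le r\|v_a\|$. Therefore

$$
-\operatorname{Im}\big\langle(H-i\nabla\varphi\cdot P-w-s\chi^\flat)v_a,v_a\big\rangle
\ge\int(\omega\cdot\nabla\varphi-\gamma^\flat)|v_a|^2-\frac c4\|v_a\|^2
\ge\frac c2\|v_a\|^2-C\eta^2 .
$$

The last inequality uses (3.7) on $\mathcal C$, and (3.8) and (3.12) off $\mathcal C$. With (3.14) this gives

$$
\|v_a\|\le C\eta+C\theta\|v_{\tilde a}\| .
$$

Iterate $\lceil2N/\delta\rceil$ times with nested cutoffs. Since $\theta^{2N/\delta}=h$, we get $\|a(P)v\|\le C\eta$ for a cutoff $a$ equal to one on $B(\omega,r/2)$.

Finally, $U=e^{\Lambda\psi}v$ and $e^{\Lambda\psi}\le h^{\delta-1}$. By (3.1),

$$
\|a(P)U\|\le Ch^{\delta-1}(\eta+h\Lambda)\longrightarrow0 .
$$

Finitely many balls $B(\omega,r/2)$ cover the unit sphere. Outside their union $|p|$ is bounded below, so (3.11) applies. Hence $\|U\|\to0$, a contradiction. ∎

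**Theorem 3.4.** *Let $\chi$ be a piecewise smooth complex contrast. Every neighbourhood of the compact set*

$$
\mathcal E=\big\{\lambda\in\mathbb C:\ |\lambda|^2\le X\big(\operatorname{Im}(\bar\chi\lambda)\big)\big\}
$$

*contains $\Sigma_k$ for all sufficiently large real $k$. In particular,*

$$
\operatorname{spr}T_k\le\big(X(|\chi|)+o(1)\big)\frac{k}{2\log k}.
$$

*If $\chi\ge0$, then $\mathcal E$ is the closed disc with diameter $[0,iX(\chi)]$.*

*Proof.* For $\lambda\ne0$ we have $\Phi(0,1/\lambda)=|\lambda|^{-2}X(\operatorname{Im}(\bar\chi\lambda))$. Consider the points $s=1/\lambda$ with $\lambda$ outside an open neighbourhood of $\mathcal E$, together with $s=0$. They form a compact set on which $\Phi(0,s)<1$. Apply Proposition 3.3 with $w=0$. ∎

## 4. Complex wavenumbers and spectral radius

In this section and the next we assume:

**(S)** $D$ has $C^\infty$ boundary, and $\chi=q1_D$, where $q\in C^\infty(\bar D)$ is strictly positive on $\bar D$.

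A *diameter* is a segment of length $L$ with endpoints in $\bar D$. It is normal to $\partial D$ at both ends. There is $r_0>0$ such that every point of $\bar D$ lies in a closed ball of radius $r_0$ contained in $\bar D$.

We use Vesentini's theorem [19]: if $z\mapsto M(z)$ is a holomorphic family of bounded operators, then $\log\operatorname{spr}M(z)$ is subharmonic. The value $-\infty$ is allowed. For the classical facts on subharmonic functions and harmonic measure, see [15].

**Lemma 4.1.** *Under (S), for $\tau=-\operatorname{Im}k\ge1$ and for all large $t>0$,*

$$
\|T_k\|\le C(|k|/\tau)^de^{L\tau},\qquad \operatorname{spr}T_{-it}\ge ce^{Lt}.
$$

*Proof.* For $-\pi<\arg k<0$ we have the identity

$$
g_k(x)-g_{-k}(x)=c_dk^{d-2}\int_{|\omega|=1}e^{ik\omega\cdot x}\,d\omega,\qquad c_d=\tfrac i2(2\pi)^{1-d}.
$$

Hence $T_k=T_{-k}+c_dk^dS_kq$, where $S_k$ has kernel

$$
S_k(x,y)=\int_{|\omega|=1}(I-\kappa\omega\omega^T)e^{ik\omega\cdot(x-y)}\,d\omega .
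\tag{4.1}
$$

The Fourier multiplier of $G_{-k}$ is $k^2/(|\xi|^2-k^2)$ on scalar or transverse fields and $-1$ on longitudinal fields. So $\|T_{-k}\|\le\|q\|_\infty|k|/\tau$.

Given $x\in D$, choose $z$ with $x\in\bar B(z,r_0)\subset\bar D$. Then $D\subset\bar B(z,L-r_0)$, and

$$
\int_De^{\tau\omega\cdot(z-y)}dy\le C\tau^{-\frac{d+1}2}e^{\tau(L-r_0)},\qquad
\int_{|\omega|=1}e^{\tau\omega\cdot(x-z)}d\omega\le C\tau^{-\frac{d-1}2}e^{\tau r_0}.
$$

Schur's test gives $\|S_k\|\le C\tau^{-d}e^{L\tau}$, which proves the upper bound.

For the lower bound, take a diameter with endpoints $x_\pm$, where $x_+-x_-=L\omega_0$. The sets

$$
E_\pm=\{x\in D:\ |x-x_\pm|\le t^{-1/2},\ |(x-x_\pm)\cdot\omega_0|\le t^{-1}\}
$$

have volume at least $ct^{-(d+1)/2}$. If $x\in E_+$, $y\in E_-$, and $|\omega-\omega_0|\le t^{-1/2}$, then $\omega\cdot(x-y)\ge L-C/t$. Test $S_{-it}$ with the functions $e1_{E_\pm}$, where $e$ is a real unit vector perpendicular to $\omega_0$ (or $e=1$ if $\kappa=0$). The resulting integrand is nonnegative, so

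$$
\|S_{-it}\|\ge ct^{-\frac{d-1}2}e^{Lt}\,|E_+|^{1/2}|E_-|^{1/2}\ge ct^{-d}e^{Lt}.
$$

Thus $q^{1/2}T_{-it}q^{-1/2}=N_t+M_t$, where $\|M_t\|\le C$ and $N_t=c_d(-it)^dq^{1/2}S_{-it}q^{1/2}$. The operator $N_t$ is a scalar multiple of a compact self-adjoint operator. Its norm is at least $ce^{Lt}$, and its Hilbert–Schmidt norm is at most $Ct^de^{Lt}$. So at most $Ct^{2d}$ of its eigenvalues have modulus greater than $\|N_t\|/2$.

It follows that some circle centred at zero, with radius in $(\|N_t\|/2,\|N_t\|)$, has distance at least $ct^{-2d}e^{Lt}$ from $\operatorname{spec}N_t$. For large $t$, this circle lies in the resolvent set of $N_t+\vartheta M_t$ for all $\vartheta\in[0,1]$. The associated Riesz projection is continuous in $\vartheta$. It differs from $I$ at $\vartheta=0$, hence also at $\vartheta=1$. Therefore $\operatorname{spr}T_{-it}\ge\|N_t\|/2$. ∎

The next result shows that the region $\{\Phi<1\}$ cannot be enlarged at one particular boundary point.

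**Proposition 4.2.** *Under (S), there is a set $\mathcal K_0$ of density one such that, as $k_0\to\infty$ in $\mathcal K_0$, there are singular points $(w_{k_0},s_{k_0})\to(-i/L,0)$.*

*Proof.* Fix $\delta\in(0,1)$ and a large $R_0$. Consider the subharmonic function $F(k)=\log\operatorname{spr}T_k+L\operatorname{Im}k$ on

$$
\mathcal R=\big\{|k|>R_0,\ -\tfrac{3\pi}4<\arg k<0,\ L\operatorname{Im}k<-(1-\delta)\log|k|\big\}.
$$

By Lemma 4.1, $F\le d\log|k|+C$ in $\mathcal R$, and $F$ is bounded above on the ray and on the circular arc of the boundary.

On the logarithmic part of the boundary, use (2.1) with $k_0=\operatorname{Re}k$. Then $w\to-i(1-\delta)/L$ as $|k|\to\infty$, and $\Phi(-i(1-\delta)/L,0)=1-\delta$. By Proposition 3.3, no $s$ in a fixed disc about zero is singular. Hence $\operatorname{spr}T_k\le|k|$, and $F\le\delta\log|k|$, far out on this curve. The Phragmén–Lindelöf principle now gives

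$$
F(k)\le\delta\log|k|+C_\delta\qquad\text{in }\mathcal R .
$$

Fix $\epsilon\in(0,1)$, and for large $R$ put $Y=(1+\epsilon)L^{-1}\log R$. The map $z\mapsto Rz-iY$ sends the closure of the sector $\{|z|<3,\ -3\pi/4<\arg z<0\}$ into $\mathcal R$. On the image, $F\le2\delta\log R$. At the image of $-i$, Lemma 4.1 gives $F\ge-C$. The harmonic measure of the sector at $-i$ has density at least $c_2>0$ on $[1,2]$. Let

$$
E_R=\big\{x\in[R,2R]:\ F(x-iY)<-\tfrac\epsilon2\log R\big\}.
$$

Subharmonicity yields

$$
-C\le2\delta\log R-c_2\,\frac\epsilon2\,\frac{|E_R|}{R}\log R .
$$

The set $E_R$ does not depend on $\delta$, and $\delta$ is arbitrary. Hence $|E_R|/R\to0$.

If $k_0\in[R,2R]\setminus E_R$ and $k=k_0-iY$, then $T_k$ has a spectral point $\lambda$ with $|\lambda|\ge R^{1+\epsilon/2}$. The point $(w,s)=(-iY/\Lambda,\ k/(2\Lambda\lambda))$ is singular, and it tends to $(-i(1+\epsilon)/L,0)$ as $R\to\infty$. The distance from $(-i/L,0)$ to the singular set is lower semicontinuous in $k_0$, and we have shown that it exceeds $2\epsilon/L$ only on a set of density zero. The diagonal argument of Section 2 completes the proof. ∎

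## 5. Largest eigenvalues at real wavenumbers

We now move these singular points to real $w$. Three observations prepare the argument.

*Bounds on the gain.* Put $\ell=X(\chi)$, $a=-\operatorname{Im}w$, and $b=-\operatorname{Im}s$. The function $\Phi=X(a+b\chi)$ is nondecreasing in $a$ and $b$, and

$$
\Phi\le a_+L+b_+\ell .
\tag{5.1}
$$

Let $\ell_0$ be the infimum of $\int_\Gamma\chi$ over all diameters $\Gamma$. The interior ball condition gives $\ell_0>0$. For every $\ell'\in(0,\ell_0)$ there is $b_0>0$ such that

$$
\Phi\le aL+b\ell'\qquad\text{for }a\ge1/L,\quad -b_0\le b\le0 .
\tag{5.2}
$$

Indeed, $\chi$ is lower semicontinuous, so for small $b_0$ the function $a+b\chi$ is positive and upper semicontinuous. By compactness and Fatou's lemma, there is $\epsilon>0$ such that $\int_\Gamma\chi\ge\ell'$ for all chords $\Gamma$ of $K$ longer than $L-\epsilon$. These chords satisfy the bound in (5.2). The other chords give at most $aL-\epsilon/L$, which suffices when $b_0\ell'\le\epsilon/L$.

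*Compactness.* Let $\Psi_j$ be subharmonic on a domain $W\subset\mathbb C$ and uniformly bounded above. Suppose that $\Psi_j(w_j)$ is bounded below for some $w_j\to w_*\in W$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $\Psi$, and $\Psi(w_*)\ge\limsup\Psi_j(w_j)$ along that subsequence [8, §3.2]. The convergence also holds in $L^1(J)$ for each compact segment $J\subset W$. To see this, use the Riesz decomposition near $J$. The Riesz measures converge weakly, the harmonic parts converge locally uniformly, and $\zeta\mapsto\log|\cdot-\zeta|$ is continuous with values in $L^1(J)$.

*Averaging.* Let $E\subset(0,\infty)$ be measurable, and let $J$ be a compact real interval of positive length. Suppose that

$$
\limsup_{\mathcal K_0\ni k_0\to\infty}\big|\{w\in J:\ k_0+w\log k_0\in E\}\big|\le\epsilon|J| .
\tag{5.3}
$$

Then $E$ has upper density at most $\epsilon$. This follows by integrating over $k_0\in[R,2R]$ and applying Fubini's theorem. For fixed $w$, the set of $k_0$ that are counted has measure $|E\cap[R,2R]|+o(R)$, uniformly in $w\in J$.

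**Theorem 5.1.** *Assume (S), and let $\ell=X(\chi)$.*

*(a) For every $\epsilon>0$ there is $c>0$ such that $\operatorname{spr}T_k\ge ck/\log k$ outside a set of real $k$ of upper density at most $\epsilon$.*

*(b) Suppose also that $\int_\Gamma\chi=\ell$ for every diameter $\Gamma$. Then there is a set $\mathcal K$ of density one such that, as $k\to\infty$ in $\mathcal K$,*

$$
\max_{|\lambda-i\ell/2|=\ell/2}\operatorname{dist}(\lambda,\Sigma_k)\longrightarrow0,
\qquad
\operatorname{spr}T_k\sim\frac{k\ell}{2\log k}.
$$

The hypothesis of (b) holds with $\ell=L$ when $q=1$ and $D$ is convex, which gives (1.1). It also holds for nonconvex homogeneous objects that contain all their diameters apart from the endpoints, and for balls with radially nonincreasing $q$. Multiplying $\chi$ by a complex constant multiplies the spectrum by that constant. Thus homogeneous objects with lossy, large, or negative permittivity are included.

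*Proof of (a).* Take $\ell'=\ell_0/2$ in (5.2), and put $s_0=ib_0$. By (5.1) and (5.2), $\Phi(w,s_0)<1$ on the closure of

$$
W=\{|\operatorname{Re}w|<2,\ -1<aL<1+b_0\ell'/2\}.
$$

For large $k_0$, Proposition 3.3 excludes singular points with $w\in W$ and $s$ in a fixed disc about $s_0$. Define

$$
\Psi_{k_0}(w)=-\log\inf\{|s-s_0|:\ (w,s)\text{ singular}\}
=\log\operatorname{spr}\Big(B_{k_0}(w,s_0)^{-1}\,\frac{2\Lambda}{k}T_k\Big).
$$

These functions are subharmonic by Vesentini's theorem and uniformly bounded above. By Proposition 4.2, $\Psi_{k_0}(w_{k_0})\ge-\log(2b_0)$ for large $k_0\in\mathcal K_0$. Since $-i/L\in W$, compactness gives $\int_0^1|\Psi_{k_0}|\,dw\le C$ for all large $k_0\in\mathcal K_0$.

Suppose that $w\in[0,1]$ and that $\operatorname{spr}T_k<ck/\log k$ at $k=k_0+\Lambda w$. Every singular $s$ then has $|s|\ge1/(2c)$. For small $c$, this gives $\Psi_{k_0}(w)\le-\log(1/(2c)-b_0)$. By Chebyshev's inequality, such $w$ have measure at most $\epsilon$ if $c$ is small enough. Apply (5.3).

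*Proof of (b).* Now $\ell_0=\ell$. Replace $s$ by the variable

$$
t=Lw+\ell s,\qquad\text{so that}\quad -\operatorname{Im}t=aL+b\ell .
$$

By (5.1), (5.2), and monotonicity, $\Phi<1$ in each of the following regions:

$$
\begin{aligned}
&0\le aL<1, &&-\operatorname{Im}t<1;\\
&a<0, &&-\operatorname{Im}t<1-|a|L;\\
&aL=1+\eta,\ \ 0\le\eta<b_0\ell', &&-\operatorname{Im}t<1-\eta(\ell/\ell'-1).
\end{aligned}
\tag{5.4}
$$

In the last line $\ell'\in(0,\ell)$ is arbitrary, and $b_0$ depends on $\ell'$.

Fix $M>0$. Choose $\eta_0>0$ so small that $\Phi<1$ for $|t|\le1/2$ and all $w$ in the closure of

$$
W=\{|\operatorname{Re}w|<M,\ -\eta_0<aL<1+\eta_0\}.
$$

Since $B_{k_0}$ is affine in $t$, the same reasoning as in (a) shows that

$$
\Psi_{k_0}(w)=-\log\inf\{|t|:\ (w,(t-Lw)/\ell)\text{ singular}\}
$$

is subharmonic on $W$ and at most $\log2$ for large $k_0$. At the points of Proposition 4.2 we have $t\to-i$. Hence every sequence $k_0\to\infty$ in $\mathcal K_0$ has a subsequence along which $\Psi_{k_0}$ converges to a subharmonic $\Psi$ with

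$$
\Psi(-i/L)\ge0 .
\tag{5.5}
$$

Proposition 3.3 and (5.4) give $\Psi\le0$ in the rectangle $W_0=W\cap\{0<aL<1\}$. Because $\ell'$ can be arbitrarily close to $\ell$, they also give $\Psi\le o(\eta)$ on $aL=1+\eta$ as $\eta\downarrow0$, uniformly in $\operatorname{Re}w$.

We claim that $\Psi=0$ in $W_0$. If not, the maximum principle gives $\Psi\le-c$ on a closed disc in $W_0$. Compare $\Psi$ with the harmonic measure of that disc in $W_0$. By Hopf's lemma, $\Psi\le-c'(1-aL)$ in $W_0$ near $-i/L$. The mean of $\Psi$ over the disc of radius $\eta$ about $-i/L$ is then at most $-c''\eta+o(\eta)$. This is negative for small $\eta$, contradicting (5.5).

Upper semicontinuity now gives $\Psi\ge0$ on the real interval $(-M,M)$. This holds for every subsequential limit, and $M$ is arbitrary. Therefore, for every compact real interval $J$,

$$
\min(\Psi_{k_0},0)\longrightarrow0\quad\text{in }L^1(J),\qquad \mathcal K_0\ni k_0\to\infty .
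$$

Fix a small $\epsilon'>0$. For all $w\in J$ outside a set of measure $o(1)$, there is a singular $t$ with $|t|\le1+\epsilon'$. Proposition 3.3 and the first line of (5.4) force $\operatorname{Im}t<-1+\epsilon'$. Hence $|t+i|\le3\sqrt{\epsilon'}$. At the real wavenumber $k=k_0+\Lambda w$ we then have

$$
\frac{\log k}{\Lambda}\cdot\frac{\ell}{t-Lw}\in\Sigma_k .
$$

As $w_0$ runs through $\mathbb R$, the points $\lambda_0=-\ell/(Lw_0+i)$ run through the circle $|\lambda-i\ell/2|=\ell/2$ with zero removed. Given $\lambda_0$ and $\epsilon>0$, take $J$ to be a short interval about $w_0$, and take $\epsilon'$ small. By (5.3), the set $\{k:\operatorname{dist}(\lambda_0,\Sigma_k)>\epsilon\}$ has density zero. A finite $\epsilon$-net of the circle and the diagonal argument give the first assertion. The second follows from the first and Theorem 3.4. ∎

## 6. Born series, regularizer, and stability

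In this section $D$ is convex with $C^\infty$ boundary, $T_k$ is the operator with $\chi=1_D$, and $\mathcal K$ is the set from Theorem 5.1(b). For a constant relative permittivity $\varepsilon_{\rm r}\in\mathbb C$, the Born series is

$$
\sum_{j\ge0}(\varepsilon_{\rm r}-1)^jT_k^ju^{\rm in}.
$$

For weak real contrast, $\frac12kL|\varepsilon_{\rm r}-1|$ is the phase shift along a diameter.

**Corollary 6.1.** *Let $D$ be smooth and convex, and fix $\delta\in(0,1)$. For all large $k$, the Born series converges for every $u^{\rm in}\in L^2(D)$ whenever*

$$
\tfrac12kL|\varepsilon_{\rm r}-1|\le(1-\delta)\log k .
$$

*For all large $k\in\mathcal K$, it diverges for almost every incident plane wave whenever*

$$
\tfrac12kL|\varepsilon_{\rm r}-1|\ge(1+\delta)\log k .
$$

*Proof.* The first statement follows from Theorem 3.4. For the second, Theorem 5.1 provides an eigenpair $T_kv=\lambda v$ with $\lambda\sim ikL/(2\log k)$, so $|(\varepsilon_{\rm r}-1)\lambda|>1$. For real $k$, the imaginary part of $T_k$ is $\frac12|c_d|k^dS_k$, with $S_k$ as in (4.1). Therefore

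$$
0<\operatorname{Im}\lambda\,\|v\|^2=\tfrac12|c_d|k^d\int_{|\omega|=1}\big|(I-\kappa\omega\omega^T)\hat v(k\omega)\big|^2d\omega .
$$

By analyticity, $\int_Dv\cdot u^{\rm in}\ne0$ for almost every direction and polarization of the plane wave $u^{\rm in}$. The operator $T_k$ is symmetric for this bilinear pairing, so $\int_Dv\cdot T_k^ju^{\rm in}=\lambda^j\int_Dv\cdot u^{\rm in}$. The terms of the series are therefore unbounded. ∎

The regularized operator of [20] for a homogeneous object is

$$
\big(I-(\varepsilon_{\rm r}^{-1}-1)T_k\big)\big(I-(\varepsilon_{\rm r}-1)T_k\big)
=I-\frac{(\varepsilon_{\rm r}-1)^2}{\varepsilon_{\rm r}}\,(T_k+T_k^2).
$$

For fixed $\varepsilon_{\rm r}\ne0,1$, the spectral mapping theorem shows that its spectral radius is asymptotic to

$$
\frac{|\varepsilon_{\rm r}-1|^2}{|\varepsilon_{\rm r}|}\Big(\frac{kL}{2\log k}\Big)^2,\qquad \mathcal K\ni k\to\infty .
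$$

Finally, we consider the sensitivity of the outer spectrum. On waves travelling in one direction, $2T_k/k$ is close to a Volterra operator. Such operators have exponentially accurate approximate eigenfunctions far from their spectrum, a familiar effect in the theory of pseudospectra [17].

**Theorem 6.2.** *Let $D$ be smooth and convex, and let $\chi=1_D$. Then $ck\le\|T_k\|\le Ck$ for large real $k$. If $0<\alpha<\beta<1/15$, then for all large $k$ there is an operator $E_k$ of rank one, with $\|E_k\|\le k^{1-\alpha}$, such that $T_k+E_k$ has the eigenvalue*

$$
\lambda=\frac1\beta\cdot\frac{ikL}{2\log k}.
$$

*Proof.* We use the classical free resolvent estimate [18]: for large $k$ and complex $k'$ with $|k'-k|\le1$,

$$
\|g_{k'}*f\|_{H^j(D)}\le Ck^{j-1}\|f\|_{L^2(D)},\qquad j=0,1,2 .
$$

It gives $\|T_{k'}\|\le Ck$.

Place a diameter along the $x_1$-axis, and write $x=(x_1,x')$. Let $e\perp e_1$ be a real unit vector (or $e=1$ if $\kappa=0$), and put $Vf(x)=\int_0^\infty f(x-te_1)\,dt$. We claim that, for scalar $f$ supported in $\bar D$,

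$$
\Big\|\frac2ke^{-ikx_1}T_k(e^{ikx_1}fe)-i(Vf)e\Big\|_{L^2(D)}\le Ck^{-1/15}\|f\|_{H^{1/3}(\mathbb R^d)} .
\tag{6.1}
$$

Set $\eta=k^{-1/15}$ and $k'^2=k^2+2ik\eta$. By Cauchy's estimate, replacing $T_k$ by $T_{k'}$ causes an error $O(\eta\|f\|)$. So does inserting $e^{-\eta t}$ in the definition of $V$. After these changes, the two Fourier multipliers to be compared are

$$
\frac2k\cdot\frac{k'^2e-\kappa(\xi\cdot e)(\xi+ke_1)}{|\xi|^2+2k(\xi_1-i\eta)}
\qquad\text{and}\qquad
\frac{e}{\xi_1-i\eta}.
$$

Both are $O(1/\eta)$ everywhere. For $|\xi|\le\eta^{-6}$, their difference is $O(\eta^{-14}/k)=O(\eta)$. The remaining frequencies of $f$ have $L^2$ norm at most $\eta^2\|f\|_{H^{1/3}}$. This proves (6.1). Taking $f=1_D\in H^{1/3}$ gives $\|T_k\|\ge ck$.

Choose $\psi(x')\in C_c^\infty$, not identically zero, supported where the chord of $D$ parallel to $e_1$ is longer than $\alpha L/\beta$. Let $m(x')$ be the first coordinate of the entry point of that chord. Put

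$$
\zeta=\frac{\beta\log k}{L},\qquad f=\psi(x')e^{\zeta(x_1-m(x'))}1_D .
$$

Then $f-\zeta Vf=\psi$ on $D$, and $\|f\|\ge ck^\alpha$. Also $\|f\|_{H^{1/3}}\le Ck^\beta\log k$, because $f$ is $1_D$ times a function with Lipschitz norm of that size.

Let $u=e^{ikx_1}fe$, and note that $\lambda=ik/(2\zeta)$. By (6.1),

$$
\|(I-T_k/\lambda)u\|\le C+Ck^{\beta-1/15}\log^2k\le C .
$$

Define $E_k=\|u\|^{-2}\langle\cdot,u\rangle(\lambda-T_k)u$. Then $(T_k+E_k)u=\lambda u$, and $\|E_k\|\le C|\lambda|k^{-\alpha}\le k^{1-\alpha}$ for large $k$. ∎

For $k\in\mathcal K$, this perturbation is smaller than the spectral radius by a power of $k$. Yet it multiplies the spectral radius by at least $1/\beta-o(1)$, and $\beta$ can be arbitrarily small.

## 7. Conclusions

The largest eigenvalues of the domain integral operator result from a balance between amplification along a chord and reflection at the jumps of the contrast. For every piecewise smooth contrast, this balance keeps them within $O(k/\log k)$. For smooth convex homogeneous objects, and outside a set of wavenumbers of density zero, they trace a circle whose size depends only on the contrast and the diameter. This gives an asymptotic explanation of the circular pattern reported in [16, 20], and it determines the convergence threshold of the Born series along those wavenumbers. For the same objects, the spectral radius of the unregularized operator becomes very sensitive to perturbations at high frequency.

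The results have three limitations. We have not removed the exceptional set of wavenumbers from the lower bounds. We have not found the exact constant for objects with corners, or for contrasts that violate the hypothesis of Theorem 5.1(b). Finally, the theorems concern the operator itself. In view of Theorem 6.2, transferring them to a system matrix requires more than a small relative discretization error.

## References

[1] A. Böttcher, S. Grudsky, and A. Iserles, *Spectral theory of large Wiener–Hopf operators with complex-symmetric kernels and rational symbols*, Math. Proc. Cambridge Philos. Soc., 151 (2011), pp. 161–191.

[2] H. Brunner, A. Iserles, and S. P. Nørsett, *The spectral problem for a class of highly oscillatory Fredholm integral operators*, IMA J. Numer. Anal., 30 (2010), pp. 108–130.

[3] N. V. Budko and A. B. Samokhin, *Spectrum of the volume integral operator of electromagnetic scattering*, SIAM J. Sci. Comput., 28 (2006), pp. 682–700.

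[4] T. Christiansen, *Several complex variables and the distribution of resonances in potential scattering*, Comm. Math. Phys., 259 (2005), pp. 711–728.

[5] M. Costabel, E. Darrigrand, and H. Sakly, *Volume integral equations for electromagnetic scattering in two dimensions*, Comput. Math. Appl., 70 (2015); arXiv:1505.05429.

[6] J. Galkowski, *The quantum Sabine law for resonances in transmission problems*, Pure Appl. Anal., 1 (2019); arXiv:1511.05091.

[7] O. Gannot and J. Wunsch, *Resonance-free regions for diffractive trapping by conormal potentials*, Amer. J. Math., 143 (2021); arXiv:1809.03012.

[8] L. Hörmander, *Notions of Convexity*, Birkhäuser, Boston, 1994.

[9] M. Karamehmedović and F. Triki, *Accelerated Born series for high-frequency strong scattering by weakly non-radial media*, arXiv:2610.23428, 2026.

[10] R. E. Kleinman, G. F. Roach, and P. M. van den Berg, *Convergent Born series for large refractive indices*, J. Opt. Soc. Amer. A, 7 (1990), pp. 890–897.

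[11] P. D. Lax and R. S. Phillips, *Decaying modes for the wave equation in the exterior of an obstacle*, Comm. Pure Appl. Math., 22 (1969), pp. 737–787.

[12] A. Martinez, *Resonance free domains for non globally analytic potentials*, Ann. Henri Poincaré, 3 (2002), pp. 739–756.

[13] F. Natterer, *An error bound for the Born approximation*, Inverse Problems, 20 (2004), pp. 447–452.

[14] G. Osnabrugge, S. Leedumrongwatthanakun, and I. M. Vellekoop, *A convergent Born series for solving the inhomogeneous Helmholtz equation in arbitrarily large media*, J. Comput. Phys., 322 (2016), pp. 113–124.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[16] J. Sifuentes, *Preconditioned Iterative Methods for Inhomogeneous Acoustic Scattering Applications*, Ph.D. thesis, Rice University, 2010.

[17] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, 2005.

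[18] B. R. Vainberg, *Asymptotic Methods in Equations of Mathematical Physics*, Gordon and Breach, New York, 1989.

[19] E. Vesentini, *On the subharmonicity of the spectral radius*, Boll. Un. Mat. Ital. (4), 1 (1968), pp. 427–429.

[20] G. P. Zouros and N. V. Budko, *Transverse electric scattering on inhomogeneous objects: spectrum of integral operator and preconditioning*, SIAM J. Sci. Comput., 34 (2012); arXiv:1104.4263.
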